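# The Long-Run Loss of Fixed-Gain Adaptive Controllers in Arbitrary Markov Environments

Claude

*Autonomous unpublished manuscript*

An adaptive controller with constant gains never stops fluctuating, and in an unlimited run it meets every possible streak of bad luck. It is shown that two such controllers nevertheless remain near-optimal, on time average and for a fixed discount factor, in every finite Markov environment with rewards in $[0,1]$ and from every initial condition. Their gains need not depend on the number of states or on any mixing property. The first is Witten's ensemble of bandit automata, provided that the automata keep exploring, satisfy a weak competence condition, and are sufficiently faster than the estimators. The second is constant-gain Q-learning with random exploration, for which the worst-case loss is determined up to absolute constants. With gain $\alpha\le 1/2$, exploration probability $\xi>0$, $m\ge2$ actions and horizon $H=1/(1-\gamma)\ge2$, it is
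$$\min\Big\{1,\ \xi H+\sqrt{\alpha H\log(2m/\xi)}\Big\}.$$
The lower bound holds even if the controller starts with the exact optimal values.

## INTRODUCTION

Learning controllers are of two kinds. Some reduce their gains as experience accumulates, and in the end cease to adapt. Others keep their gains fixed, so that they can recover from a fault or follow a change in the plant. The controller of Witten (1977), an early instance of what is now called an actor–critic, is of the second kind. It places a bandit automaton and a constant-gain estimator at each state of the environment. Witten proved that its equilibria are optimal when the fluctuations of the estimators are neglected. He then asked whether the fluctuations would corrupt an optimal policy, and answered only qualitatively.

The difficulty is that errors can protect themselves. An estimate which falls by chance turns the controller away from the very states where it would be corrected (Denrell and March, 2001). For a given environment one may hope to overcome this by making the gains small enough. But a general-purpose controller must have its gains set before the environment is known, and the environment may have any number of states, visited at very different rates. The question is whether one setting can serve for all environments and for all time.

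As far as I know, earlier results do not settle this.

- Convergence theorems for networks of automata (Wheeler and Narendra, 1986) and for actor–critics (Konda and Borkar, 1999; Bhatnagar *et al.*, 2023) use gains which depend on the environment or tend to zero. Kash *et al.* (2024) allow general slowly changing bandit algorithms at the states, but assume rapid mixing and a lower bound on the stationary probabilities.
- The sharpest bounds for constant-gain Q-learning (Li *et al.*, 2024; Peng, 2026) concern data generated by a fixed policy which covers all states. In the present normalization, Peng's gain for accuracy $\varepsilon$ is of order $\varepsilon^2/H$ divided by a logarithm involving the number of states, the least stationary probability and the length of the run.
- Optimistic methods (Jin *et al.*, 2018; Liu and Su, 2020) need no such coverage, but rely on visit counts, decreasing gains and a prescribed initial condition. The guarantees of Dann *et al.* (2022) for random exploration concern episodic tasks and estimates refitted to the accumulated data.

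The answer given here is affirmative. Performance is measured by the shortfall from the optimal discounted reward at the states actually occupied, averaged over time. Section 3 treats Witten's controller, with its wiring unchanged and with any automata which meet the conditions of Section 2. The required estimator gain depends on the automata and the desired accuracy, and on no property of the environment. Witten expected that the automata would have to be much slower than the estimators. The theorem uses the opposite ordering, which Bhatnagar *et al.* studied with decreasing gains.

Section 4 treats the variant of the wiring which is Q-learning. A gain of $\varepsilon^2/(H\log(2m/\xi))$ gives a long-run loss of at most $\xi H+2\varepsilon$ in every finite environment, and the frequency of corrupted estimates is bounded explicitly. Section 5 shows that, for $\gamma\ge1/2$ and $\alpha\le1/2$, the loss bound has the right order in all four parameters.

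Both upper bounds rest on one observation. A state can pass its error to another only by being entered, and each entry gives it an opportunity to correct that error. An exponential measure of the errors can therefore be summed along the trajectory, whatever the visiting rates. Schapire and Warmuth (1996) used such a summation for squared errors in prediction. The exponential transformation of values in Section 4 comes from risk-sensitive control (Howard and Matheson, 1972).

## 1. The Environment

The environment has a finite or countable set of states and accepts $m\ge2$ actions. At time $t=0,1,\dots$ it is in state $x_t$ and receives an action $a_t$. It then produces a reward $g_t\in[0,1]$ and a new state $x_{t+1}$, whose joint law, given the past, depends only on $x_t$ and $a_t$. Write $p_{ijk}$ for the probability of passing from $i$ to $j$ under action $k$. No ergodicity is assumed.

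Fix a discount factor $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. The optimal discounted values, normalized to lie in $[0,1]$, satisfy
$$Q_{ik}=\mathrm E\big[(1-\gamma)g+\gamma V_j\mid i,k\big],\qquad V_i=\max_kQ_{ik},\tag{1}$$
where $g$ and $j$ are the reward and the new state. The *loss* over $T$ steps is
$$L_T=\sum_{t<T}(V_{x_t}-g_t),$$
as in Liu and Su (2020). To interpret it, let $G_t=(1-\gamma)\sum_{s\ge t}\gamma^{s-t}g_s$ be the discounted reward actually obtained from time $t$ onward. Its conditional expectation never exceeds $V_{x_t}$, and $\sum_{t<T}G_t$ differs from $\sum_{t<T}g_t$ by at most $H$. Thus $\mathrm EL_T$ is, to within $H$, a sum of $T$ nonnegative shortfalls from optimality.

Let $N_T$ be the number of distinct states among $x_0,\dots,x_T$. The upper bounds will have the form
$$\mathrm EL_T\le\varepsilon T+C\,\mathrm EN_T,\tag{2}$$
with $C$ bounded over all initial conditions. In an environment with $n$ states this implies
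$$\limsup_{T\to\infty}L_T/T\le\varepsilon\quad\text{with probability one}.$$
To see this, apply (2) to successive intervals of length $T$, conditionally on the past. The strong law for bounded martingale differences gives the bound $\varepsilon+Cn/T$, and $T$ is arbitrary.

We shall use the lemma of Hoeffding (1963): a random variable $D$ confined to an interval of length $r$ satisfies $\mathrm E\exp(\theta(D-\mathrm ED))\le\exp(\theta^2r^2/8)$ for all real $\theta$.

## 2. The Controller

Each state $i$ has a learning automaton $\mathrm{LA}_i$ and an estimate $e_i\in[0,1]$. When the environment is in state $i$, $\mathrm{LA}_i$ chooses the action. If the result is reward $g$ and new state $j$, the automaton is given the *computed reward*
$$g'=(1-\gamma)g+\gamma e_j.\tag{3}$$
In Witten's wiring the estimate is then changed by
$$e_i\leftarrow e_i+\beta(g'-e_i).\tag{4}$$
We write $e_i(t)$ for the estimate just before step $t$.

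An automaton draws its action from a distribution determined by its internal state, using fresh randomness, and changes its internal state on receiving a reward in $[0,1]$. It is *$\zeta$-exploring* if every action always has probability at least $\zeta>0$. Necessarily $\zeta\le1/2$.

Consider a trial of $W$ plays. Before play $s$ an opponent, who knows the whole past and may randomize, assigns to each action $k$ a reward distribution on $[0,1]$, with mean $\mu_s(k)$. The automaton then chooses an action and receives a reward $y_s$. Call the automaton *$(\eta,W)$-competent* if, for every initial internal state, every opponent and every $k$,
$$\mathrm E\Big[\frac1W\sum_{s=1}^Wy_s\Big]\ \ge\ \mathrm E\Big[\min_{s\le W}\mu_s(k)\Big]-\eta.\tag{5}$$

For a stationary bandit, (5) is ordinary $\eta$-optimality. For a changing one, the automaton need only match the *worst* mean which action $k$ offers during the trial. This is weaker than having small regret against arbitrary reward sequences, where the average would replace the minimum.

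A simple example is the *averaging automaton*. It holds numbers $q_1,\dots,q_m\in[0,1]$. With probability $1-\xi$ it makes a *greedy* choice, of an action with the largest $q_k$. Otherwise it makes an *exploratory* choice, uniformly at random. On receiving $y$ for action $k$ it sets
$$q_k\leftarrow q_k+\alpha(y-q_k).\tag{6}$$

**Lemma 1.** *Let $\alpha,\xi\in(0,1]$. The averaging automaton is $(\xi/m)$-exploring, and for every $W$ it is $(\eta,W)$-competent with*
$$\eta=\xi+\sqrt{\alpha\log W}+\frac{2m}{\alpha\xi W}.$$

*Proof.* The first assertion is clear. Let $a_s$ be the action at play $s$, and evaluate the $q$'s just before that play. Summing (6) gives $\sum_s(y_s-q_{a_s})\ge-m/\alpha$. At each play, $\mathrm Eq_{a_s}\ge\mathrm Eq_k-\xi$.

Let $\nu_r$ be the reward at the $r$th use of action $k$ minus its conditional mean, or zero if there is no such use. Put $w_n=\sum_{r\le n}\alpha(1-\alpha)^{n-r}\nu_r$. After $n$ uses of action $k$,
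$$q_k\ge\min_s\mu_s(k)-(1-\alpha)^n+w_n.$$
Hoeffding's lemma gives $\mathrm E\exp(-\theta w_n)\le\exp(\theta^2\alpha/8)$, and hence $\mathrm E\max_{0\le n<W}(-w_n)\le\sqrt{\alpha\log W}$. Before play $s$, the mean of $(1-\alpha)^n$ is at most $(1-\alpha\xi/m)^{s-1}$, and these numbers sum to at most $m/(\alpha\xi)$. Combining the estimates gives (5). ∎

Any $\eta\in(0,1)$ is therefore attained by taking $\xi=\eta/3$, $W/\log W\ge162m/\eta^4$ and $\alpha=\eta^2/(9\log W)$.

With an averaging automaton at every state there is a second natural wiring, in which (4) is replaced by
$$e_i=\max_kq_{ik}.\tag{7}$$
This is Q-learning (Watkins and Dayan, 1992), with constant gain and the exploration rule usually called epsilon-greedy.

The next lemma applies to both wirings. It reduces the study of the loss to that of underestimation.

**Lemma 2.** *Suppose the estimates lie in $[0,1]$ and none changes by more than $\rho$ in one step. Then*
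$$L_T\le\sum_{t<T}\big(V_{x_t}-e_{x_t}(t)\big)+H\Big[\sum_{t<T}\big(e_{x_t}(t)-g'_t\big)+\rho T+1\Big].$$

*Proof.* Put $v_t=e_{x_t}(t)$. By (3), $g'_t\le(1-\gamma)g_t+\gamma v_{t+1}+\rho$. Hence
$$\sum_{t<T}(v_t-g'_t)\ge(1-\gamma)\sum_{t<T}(v_t-g_t)+\gamma(v_0-v_T)-\rho T.$$
Multiply by $H$ and rearrange. ∎

## 3. Reliability of the Ensemble

**Theorem 1.** *Suppose every automaton is $\zeta$-exploring and $(\eta,W)$-competent, where $0<\eta\le1$, and the estimates follow* (4) *with*
$$0<\beta\le\frac{\eta^2}{W\log(2W/\zeta)}.$$
*Let $u_0=\sup_i(V_i-e_i(0))^+$. Then in every environment, from every initial condition, and for every $T\ge1$,*
$$\mathrm EL_T\le4H\eta\,T+\frac{2H+(2W/\zeta)^{u_0/\eta}}{\beta}\,\mathrm EN_T.$$

*Proof.* Since $L_T\le T$, we may assume $\eta<1/4$. Put
$$\Lambda=\log(2W/\zeta),\quad b=\beta W,\quad\kappa=\Lambda/\eta,\quad\theta=\frac{\kappa b}{1-b},\quad A=\Lambda+\kappa b.$$
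Since $\Lambda>1$, we have $b\le\eta^2$, $\kappa b\le\eta$, $\kappa\ge4$ and $\theta\le2\eta$. Define
$$\lambda=H\Big(\eta+\frac b2+\frac\theta2+\frac A\kappa\Big)\le H\Big(3\eta+\frac{3b}2\Big),\tag{8}$$
and measure the error at state $i$ by
$$u_i=V_i-e_i,\qquad Z_i=\exp(\kappa(u_i-\lambda)).$$

Divide the visits to each state at times $0,\dots,T$ into consecutive blocks of $W$. The plays before time $T$ are real. Replace the play at time $T$ by a fictitious one, and complete every unfinished block with further fictitious plays. In a fictitious play all actions yield computed reward 1, and (4) is applied as usual. Conditionally on the history at its start, each block is now a trial of the kind described in Section 2, with the rest of the system as opponent.

*One block.* Consider a block at state $i$, and let $k$ be an optimal action there. Let $\bar y$ be the average computed reward in the block, and put
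$$D=\min_s\mu_s(k)-\bar y-\eta.$$
By (5), $D$ has nonpositive conditional mean. It lies in an interval of length 2, so
$$\mathrm E\big[\exp(\theta D-\theta^2/2)\mid\text{history at the start}\big]\le1.\tag{9}$$

For a real play at time $t$, (1) and (3) give
$$V_i-\mu_s(k)=\gamma d_t,\qquad d_t=\sum_jp_{ijk}u_j(t).$$
For a fictitious play, $V_i-\mu_s(k)\le0$. If $d$ is the largest of zero and the $d_t$ of the block, it follows that
$$V_i-\bar y\le\gamma d+D+\eta.$$

Each update moves $e_i$ by at most $\beta$. Summing (4) over the block therefore gives
$$u^{\rm end}\le(1-b)u^{\rm start}+b\,(V_i-\bar y+b/2).\tag{10}$$
We combine these inequalities, using $\gamma d-\lambda\le(d-\lambda)^+-\lambda/H$ and the definition of $\lambda$:
$$\kappa(u^{\rm end}-\lambda)\le(1-b)\big[\kappa(u^{\rm start}-\lambda)+\theta D-\theta^2/2\big]+b\big[\kappa(d-\lambda)^+-A\big].$$
By convexity of the exponential,
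$$Z^{\rm end}\le(1-b)Z^{\rm start}\exp(\theta D-\theta^2/2)+b\exp(-A)\Big[1+\sum_t\exp(\kappa(d_t-\lambda))\Big],\tag{11}$$
where the sum runs over the real plays of the block. Since action $k$ has probability at least $\zeta$, Jensen's inequality gives
$$\exp(\kappa(d_t-\lambda))\le\sum_jp_{ijk}Z_j(t)\le\zeta^{-1}\,\mathrm E\big[Z_{x_{t+1}}(t)\mid\text{history at }t\big].\tag{12}$$

*All blocks.* Let $S$ be the expected sum of $Z^{\rm start}$ over all blocks, of which there are at most $T+1$. Put $\bar Z=\exp(\kappa u_0)$. The differences $Z^{\rm end}-Z^{\rm start}$ telescope at each state, so their total is at least $-\bar ZN_T$. Hence (9), (11) and (12) give
$$S\le\frac{\bar Z}{b}\mathrm EN_T+\exp(-A)\Big[T+1+\zeta^{-1}\sum_{t<T}\mathrm EZ_{x_{t+1}}(t)\Big].\tag{13}$$

The estimate read at time $t$ belongs to the state visited at time $t+1$. It differs by at most $b$ from its value at the start of the block containing that visit, even when $x_{t+1}=x_t$. Each block contains at most $W$ visits, so the sum in (13) is at most $W\exp(\kappa b)S$. By the choice of $A$, its contribution to the right side is at most $S/2$. Thus
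$$S\le\frac{2\bar Z}b\mathrm EN_T+2\exp(-A)(T+1).$$
The same comparison with the start of a block now yields
$$\sum_{t<T}\mathrm EZ_{x_t}(t)\le W\exp(\kappa b)S\le\frac{3\bar Z}\beta\mathrm EN_T+\zeta(T+1)\le\frac{3\bar Z}\beta\mathrm EN_T+T.$$
Since $u_i\le\lambda+(Z_i-1)/\kappa$ and $\kappa\ge4$,
$$\sum_{t<T}\mathrm Eu_{x_t}(t)\le\lambda T+\frac{\bar Z}\beta\mathrm EN_T.$$

Finally, (4) gives $\sum_{t<T}(e_{x_t}(t)-g'_t)\le N_T/\beta$. Apply Lemma 2 with $\rho=\beta$. By (8), the coefficient of $T$ is $\lambda+H\beta\le H(3\eta+5b/2)\le4H\eta$. The remaining terms are at most $(2H+\bar Z)\mathrm EN_T/\beta$. ∎

Taking $\eta=\varepsilon/(4H)$ and the automata of Lemma 1, we obtain a single design whose long-run loss is at most $\varepsilon$ in every finite environment with $m$ actions. Its time constants are polynomial in $m$, $H$ and $1/\varepsilon$.

The second term of the bound is a fixed charge for each state encountered. It is polynomial if the estimates start at 1, since then $u_0=0$. Otherwise it may be exponential in $H/\varepsilon$, but it is bounded independently of the environment. Because the initial condition is arbitrary, the bound applies afresh after any fault in the controller or change of environment.

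The modules can also be made finite, in the spirit of Cover and Hellman (1970). Round each updated number toward its old value, onto a grid of mesh at most $\alpha\eta$ for the $q$'s and $\beta\eta$ for the $e$'s. The first rounding adds at most $2\eta$ to the parameter in Lemma 1. The second adds at most $\eta$ inside the last bracket of (10), and at most $\eta T$ to the sum supplied to Lemma 2. Hence $O(m\log(mH/\varepsilon))$ bits per state suffice for long-run loss $\varepsilon$, however many states there are.

## 4. Effects of Statistical Variance

For the wiring (7), the fluctuations can be followed one step at a time, and the result is sharper. We allow any rule for choosing actions which satisfies, conditionally on the past,
$$\Pr[a_t=k]\ge\zeta\ \text{ for all }k,\qquad\mathrm E\big[e_{x_t}(t)-q_{x_ta_t}(t)\big]\le\xi.\tag{14}$$
The averaging automaton satisfies (14) with $\zeta=\xi/m$. Boltzmann exploration at temperature $\tau$ satisfies it with $\zeta=\exp(-1/\tau)/m$ and $\xi=\tau\log m$.

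**Theorem 2.** *Suppose the controller follows* (3), (6), (7) *and* (14), *with $0<\alpha\le1/2$ and arbitrary initial entries in $[0,1]$.*

(i) *In every finite environment, for $0<y\le1$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr\Big[\max_k|q_{x_tk}(t)-Q_{x_tk}|\ge y\Big]\le2\,(110/\zeta)^H\exp(-y^2/\alpha).$$

(ii) *Let $\varepsilon\ge\sqrt{\alpha H\log(2/\zeta)}$ and $u_0=\sup_{i,k}(Q_{ik}-q_{ik}(0))^+$. In every environment, for every $T\ge1$,*
$$\mathrm EL_T\le(\xi H+2\varepsilon)\,T+\frac m\alpha\Big[2H+(2/\zeta)^{2Hu_0/\varepsilon}\Big]\mathrm EN_T.$$

*Proof.* Fix $\theta\ne0$, of either sign. Put
$$\kappa=\frac{\theta(1-\alpha)}\alpha,\qquad\Lambda=\log(2/\zeta),\qquad A=\Lambda+|\kappa|\alpha,$$
and
$$f(v)=\theta^{-1}\log\big(1-v+v\exp\theta\big),\qquad0\le v\le1.$$
The function $f$ is increasing. By Jensen's inequality and Hoeffding's lemma,
$$0\le\theta\,(f(v)-v)\le\theta^2/8.\tag{15}$$

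For a step from $i$ to $j$ under action $k$, with reward $g$, let
$$D=(1-\gamma)g+\gamma f(V_j)-f(Q_{ik}).$$
Convexity gives
$$\exp\big(\theta[(1-\gamma)g+\gamma f(V_j)]\big)\le1+(\exp\theta-1)\big[(1-\gamma)g+\gamma V_j\big].$$
By (1), the right side has mean $\exp(\theta f(Q_{ik}))$. Therefore
$$\mathrm E[\exp(\theta D)\mid i,k]\le1.\tag{16}$$

Define
$$z_{ik}=\kappa\big(q_{ik}-f(Q_{ik})\big)-HA,\qquad Y_i=\sum_k\exp z_{ik}.$$
A difference of two maxima lies between the least and the greatest of the termwise differences. So, for either sign of $\kappa$,
$$\kappa\big(e_j-f(V_j)\big)\le\max_l\kappa\big(q_{jl}-f(Q_{jl})\big)\le\log Y_j+HA.$$
The update (6) replaces $q_{ik}-f(Q_{ik})$ by
$$(1-\alpha)\big(q_{ik}-f(Q_{ik})\big)+\alpha D+\alpha\gamma\big(e_j-f(V_j)\big).$$
Since $(1-\gamma)H=1$, it follows that
$$z_{ik}^{\rm new}\le(1-\alpha)(z_{ik}+\theta D)+\alpha(\gamma\log Y_j-A).$$
By convexity and $Y_j^\gamma\le1+Y_j$,
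$$\exp z_{ik}^{\rm new}\le(1-\alpha)\exp(z_{ik}+\theta D)+\alpha\exp(-A)(1+Y_j).\tag{17}$$

Here $Y_j$ is taken before the update. It exceeds its value after the update by a factor of at most $\exp(|\kappa|\alpha)$. Write $s_t=\mathrm EY_{x_t}(t)$. Averaging (17) with the help of (14) and (16), we get
$$\mathrm E\big[Y_{x_t}(t+1)-Y_{x_t}(t)\big]\le-\alpha\zeta s_t+\tfrac12\alpha\zeta(1+s_{t+1}).$$
Let $\bar Y=\sup_iY_i(0)$. Summed over $t<T$, the left sides telescope at each state to a total of at least $s_T-\bar Y\,\mathrm EN_T$. Hence
$$\sum_{t<T}s_t\le T+\frac{2\bar Y}{\alpha\zeta}\,\mathrm EN_T.\tag{18}$$
Also, by (15), for all $i$ and $k$,
$$\kappa(q_{ik}-Q_{ik})\le\log Y_i+HA+\kappa\theta/8.\tag{19}$$

For (i), take $\theta=4y$. Then $\exp A\le110/\zeta$. If $q_{ik}-Q_{ik}\ge y$ for some $k$, (19) gives
$$\log Y_i+HA\ge\kappa y/2\ge y^2/\alpha.$$
By Markov's inequality and (18), the limiting average probability of this event at the current state is at most $(110/\zeta)^H\exp(-y^2/\alpha)$. Taking $\theta=-4y$ deals with errors of the other sign.

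For (ii), we may assume $\varepsilon<1/2$. Choose $\theta$ so that $\kappa=-2H\Lambda/\varepsilon$. Then $|\theta|\le2\alpha|\kappa|\le4\varepsilon$. Applying (19) to an optimal action, and using $\log Y\le Y-1$, gives
$$V_i-e_i\le\frac{Y_i-1}{|\kappa|}+\varepsilon+\alpha H.$$
By (15), $\bar Y\le m\exp(|\kappa|u_0-HA)\le\tfrac12m\zeta\exp(|\kappa|u_0)$. Since $|\kappa|\ge1$, (18) yields
$$\sum_{t<T}\mathrm E\big[V_{x_t}-e_{x_t}(t)\big]\le(\varepsilon+\alpha H)T+\frac m\alpha\exp(|\kappa|u_0)\,\mathrm EN_T.$$
By (6) and (14),
$$\sum_{t<T}\mathrm E\big[e_{x_t}(t)-g'_t\big]\le\xi T+\frac m\alpha\mathrm EN_T.$$
Lemma 2 with $\rho=\alpha$ completes the proof, because $2\alpha H\le2\varepsilon^2\le\varepsilon$. ∎

Part (i) answers the question of corruption for this wiring. An action more than $2y$ below optimal can have the largest entry only if some entry is in error by at least $y$. The factor $\exp(-y^2/\alpha)$ is of the size one expects for a single isolated estimator. All the interactions between estimators, in an environment of any size, cost no more than the factor $(110/\zeta)^H$.

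## 5. Traps

It remains to see whether the product $\alpha H\log(1/\zeta)$ must really be small. The main environment below is a combination lock of the kind used by Whitehead (1991) to show that random exploration is slow. Here the controller begins with the combination in hand. A run of bad luck makes it abandon the prize, its own updates then erase the route, and the time needed to find the route again far exceeds the time taken to lose it.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $\gamma\ge1/2$, $0<\alpha\le1/2$ and $0<\xi\le1$. There is a finite environment, with every state reachable from every other, in which the averaging automata with the wiring* (7), *started from $q=Q$, satisfy*
$$\liminf_{T\to\infty}\frac{L_T}T\ge c\,\min\Big\{1,\ \xi H+\sqrt{\alpha H\log(2m/\xi)}\Big\}$$
*with probability one.*

*Proof.* No attempt is made to obtain a good constant. Put $\zeta=\xi/m$ and
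$$K=\lceil H\rceil+4096,\quad\theta=\min\Big\{1,\sqrt{\tfrac1{32}\alpha K\log(1/\zeta)}\Big\},\quad d=\frac\theta{40},\quad\delta=\frac{\gamma^Kd}4.$$
Since $\gamma\ge1/2$, the number $\gamma^K$ is bounded below by an absolute constant. Also $\log(2/\zeta)\le2\log(1/\zeta)$. It therefore suffices to obtain a loss of order $\min\{1,\xi H+\delta\}$. In both constructions, the reward depends only on the state entered. A *passage* is a row of states in which every action leads to the next state, the last leading to state 0.

*Case 1: $\xi H>\delta/16$.* At state 0, action 1 stays there, and every other action enters a passage of $\lceil H\rceil$ states. Entering 0 pays 1, and entering any other state pays 0.

Every term of $L_T$ is nonnegative, and each trip through the passage contributes $\sum_{s<\lceil H\rceil}\gamma^s\ge H/2$. At each visit to 0, a trip begins with conditional probability at least $\xi/2$. The long-run loss is therefore at least
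$$\frac{H/2}{2/\xi+2H}\ge\frac18\min\{1,\xi H\},$$
which is of the required order.

*Case 2: $\xi H\le\delta/16$.* Now $\zeta\le\theta/(2560H)$. Hence $\zeta^2\le\theta^2/K\le\alpha\log(1/\zeta)\le\alpha/\zeta$, and
$$\zeta\le1/16,\qquad\alpha\ge\zeta^3.\tag{20}$$

The environment contains a *ladder* of states $0,\dots,K$. At $i<K$, action 1 *climbs* to $i+1$. At $K$, action 1 is a *gamble*: a fair sign $\sigma=\pm1$ selects one of two passages, each of $\ell=\lceil H\log(1/d)\rceil$ states. All other actions on the ladder lead to 0. The rewards are

- $\frac12$ for entering state 0;
- $\frac12-\delta$ for entering any other ladder state;
- $\frac12+d+\sigma/4$ for entering a state of passage $\sigma$.

Subtract $\frac12$ from all rewards, values and entries. This changes neither the behavior nor the loss, and all these quantities now lie in $[-\frac12,\frac12]$.

Note that $\gamma^\ell\le d$. Climbing to the top, gambling once and then remaining at 0 shows that on the ladder
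$$V_i\ge-\delta+\gamma^K(1-\gamma^\ell)d\ge\delta.$$
Every ladder step other than a gamble pays at most 0, and so contributes at least $\delta$ to the loss. We shall show that gambles are rare.

*(a) Invariants.* For each ladder pair $(i,k)$ other than the gamble, let $g_{ik}\in\{0,-\delta\}$ be its reward. At all times
$$q_{ik}\ge(1-\gamma)g_{ik},\quad\text{and hence}\quad e_i\ge0\text{ on the ladder}.\tag{21}$$
This holds initially and is preserved by (6).

In a passage with reward $r$, every entry at the $s$th state stays within $\gamma^{\ell-s}/2$ of $(1-\gamma^{\ell-s})r$. This too holds initially and is preserved. So the computed reward of a gamble with sign $\sigma$ is at most $r+\gamma^\ell\le2d+\sigma/4$, and the initial entry $Q_{K1}$ is at most $2d$.

Let $\sigma_n$ be the sign of the $n$th gamble. Extend these to an independent sequence indexed by all integers, and put
$$w_n=\sum_{s\le n}\alpha(1-\alpha)^{n-s}\sigma_s.$$
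After $n$ gambles, $q_{K1}\le2d+w_n/4+(1-\alpha)^n$. Thus, for all sufficiently large $n$,
$$w_n\le-\theta/4\quad\text{implies}\quad q_{K1}<0.\tag{22}$$
By (21), the gamble is then not the greedy choice.

*(b) Bad luck.* Let $M=\lceil1/\alpha\rceil\le2/\alpha$, and divide the gambles into consecutive groups of $2M$. Call the group following gamble $n_0$ *unlucky* if $w_n\le-\theta/4$ for all $n$ with $n_0+M\le n<n_0+2M$.

By symmetry, $w_{n_0}\le0$ with probability at least $1/2$. In that event $w_n\le w'_n$, where $w'_n$ is the part of the sum with $s>n_0$. Let $F$ be the event that $w'_n\le-\theta/4$ for all $M$ relevant values of $n$. It is independent of $w_{n_0}$.

Suppose for the moment that the $2M$ signs of the group had mean $-\theta$. Each relevant $w'_n$ would have mean at most $-\theta/2$. If $\theta=1$, then $F$ would be certain. If $\theta<1$, Hoeffding's inequality and (20) would bound the probability of its failure by
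$$M\exp\big(-\theta^2/(32\alpha)\big)=M\zeta^{K/1024}\le2\zeta\le1/2.$$
The likelihood ratio of this biased law has second moment $(1+\theta^2)^{2M}$ under the fair law. By the Cauchy–Schwarz inequality, the true probability of $F$ is therefore at least $\frac14\exp(-2M\theta^2)\ge\frac14\zeta^{K/8}$. By the ergodic theorem, the unlucky groups almost surely have a limiting frequency
$$p\ge\tfrac18\zeta^{K/8}.\tag{23}$$

*(c) Erasure of the route.* Condition on all the signs, which are independent of the controller's randomization. Take an unlucky group late enough for (22) to apply. Consider the period which begins just after its $M$th gamble and ends with its last. Throughout this period, gambles occur only by exploration.

Let $\Phi$ be the sum of all ladder entries except $q_{K1}$. For a step from ladder state $i$, let $e^+$ be the estimate of the next ladder state occupied, at the time it is occupied. We claim that
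$$\frac{\Delta\Phi}\alpha+\frac\delta H\,\mathbf 1[\text{greedy climb}]\le(1-\xi)e^+-e_i\,\mathbf 1[\text{greedy choice}].\tag{24}$$

For a gamble, the left side is zero and the right side is nonnegative. For any other step, under action $k$ to state $j$,
$$\Delta\Phi/\alpha=(1-\gamma)g_{ik}+\gamma e_j-q_{ik}.$$
We have $q_{ik}=e_i$ for a greedy choice, and (21) for an exploratory one. So it is enough to check that $\gamma e_j\le(1-\xi)e^+$. Now $e^+=e_j$ unless $i=j=0$, in which case $e^+\ge(1-\alpha/H)e_j$. Since $\xi H+\alpha\le1$, we have $(1-\xi)(1-\alpha/H)\ge\gamma$. This proves (24).

A choice is greedy with probability $1-\xi$. Hence, at the successive ladder times of the period,
$$\frac\Phi\alpha-(1-\xi)e_{x_t}+\frac\delta H\,(\text{number of greedy climbs so far})$$
is a supermartingale. Its first two terms together range over an interval of length at most $2mK/\alpha$. By optional stopping, the expected number of greedy climbs in the whole period is at most $2mKH/(\alpha\delta)$.

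*(d) Duration of the trap.* Each gamble of the period is preceded by an ascent of $K$ consecutive climbs from state 0. There are two kinds of ascent.

An ascent of the first kind contains at least $K/2$ greedy climbs. By (c), the expected number of these is at most $4mH/(\alpha\delta)$. Each ends in a gamble with conditional probability $\zeta$, so they produce on average at most $4\xi H/(\alpha\delta)\le M/4$ gambles.

An ascent of the second kind contains more than $K/2$ exploratory climbs. The probability that one begins at a given time is at most $2^K\zeta^{K/2}\le\zeta^{K/4}$, by (20). In the first $R=\lfloor\zeta^{-K/4}/4\rfloor$ steps of the period, these produce on average at most $1/4$ of a gamble.

By Markov's inequality, the $M$ gambles of the period take more than $R$ steps with probability at least $1/2$, whatever the preceding history. The martingale strong law, with (20) and (23), now shows that the long-run number of gambles per step is almost surely at most
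$$\frac{2M}{pR/2}\le512\,\zeta^{K/8-3}\le\zeta^2.$$

A gamble and its passage occupy $\ell+1\le2H/d\le1/\zeta$ steps. Such steps therefore form a long-run fraction at most $\zeta\le\delta/16$ of the total, and each contributes at least $-1$ to the loss. All other steps contribute at least $\delta$. The long-run loss is at least $\delta/2$, which is of the required order. ∎

Theorems 2 and 3 together give the following result.

**Corollary.** *Let $m\ge2$, $\gamma\ge1/2$, $0<\alpha\le1/2$ and $0<\xi\le1$. For Q-learning with constant gain $\alpha$ and uniform exploration with probability $\xi$, the supremum of $\limsup_T\mathrm EL_T/T$ over all finite environments and initial conditions lies between $c$ and $2$ times*
$$\min\Big\{1,\ \xi H+\sqrt{\alpha H\log(2m/\xi)}\Big\}.$$

The ladder also shows why recovery from an arbitrary initial condition can take exponential time. Start at state 0 with equality in the first inequality of (21), and with $q_{K1}<0$. No climb is greedy before the first gamble, which takes at least $\zeta^{-K}$ steps on average.

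## 6. Conclusions

Constant gains are compatible with lasting reliability. For a given discount factor, number of actions and tolerance, one time-invariant module, copied at every state, keeps the average loss within that tolerance in all finite Markov environments. The size of the environment enters only through the cost of initial learning, which is at most proportional to the number of states encountered.

For Q-learning with uniform exploration, in the range of the Corollary, the requirement is now known: the worst-case long-run loss is small if and only if both $\xi H$ and $\alpha H\log(2m/\xi)$ are small. In particular, exploration cannot be reduced indefinitely at a fixed gain, although it may be exponentially small in $1/(\alpha H)$.

The results have three limitations. They concern time averages at the states occupied, and do not assert that all estimates are accurate at once. The bound of Theorem 1 is not claimed to be sharp, and its competence condition asks somewhat more than good performance on stationary bandits. Finally, Theorem 1 requires the automata to be faster than the estimators. Whether a guarantee independent of the environment also holds for the slow automata which Witten envisaged is not decided here.
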